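# Zero-Error Decoding and Locking at the Condensation Threshold of Decoded Quantum Interferometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoded quantum interferometry (DQI) reduces Gibbs sampling for Max-$k$-XORSAT to identifying a codeword from a product of pure states. On random $(k,D)$-regular instances with $3\le k<D$, Augustino et al. showed that this is possible with vanishing error below the condensation threshold $\beta_c$ and impossible above it. We ask whether the threshold moves if the decoder may abort but must never err, or if it may output a long list. The best zero-error success probability is the smallest normalized partition function among all $2^m$ right-hand sides. We prove that it is $1-e^{-\Omega(m)}$ at every $\beta<\beta_c$ when the degrees are sufficiently large at a fixed ratio $k/D$. For all $3\le k<D$, we prove the same below an explicit second-moment threshold. Above $\beta_c$, again for all $3\le k<D$, no measurement confines the codeword to a list of size $e^{\gamma m}$, where $\gamma$ stays positive as $\beta\downarrow\beta_c$. The accessible information therefore jumps at $\beta_c$, although the Holevo information does not. Our results are information-theoretic and give no efficient decoder.

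## 1 Introduction

An instance of Max-$k$-XORSAT consists of a matrix $B\in\{0,1\}^{m\times n}$ and a right-hand side $y\in\{\pm1\}^m$. Row $a$ is a clause, which asks that the product $z_a$ of its variables $z_i\in\{\pm1\}$ equal $y_a$. We draw $B$ from the configuration model without multiple edges, with $k$ ones in each row and $D$ in each column, for fixed $3\le k<D$.

To sample at inverse temperature $\beta$, DQI [JSW+25] must identify a uniformly random word $c$ of the code $C=\ker B^\top$ from the state
$$|\psi_c\rangle=\bigotimes_a\Big(\sqrt{\tfrac{1+\sigma}2}\,|0\rangle+(-1)^{c_a}\sqrt{\tfrac{1-\sigma}2}\,|1\rangle\Big),\qquad\sigma=\tanh(\beta/2).$$
Local decoders do this up to the reconstruction threshold [ACF+26, JNZ26]. The pretty-good measurement (PGM) does it up to the condensation threshold $\beta_c$, and no decoder goes further [ACF+26].

These decoders occasionally return a wrong codeword. The efficient nonlocal decoders discussed in [ACF+26] are based on unambiguous measurements and Gaussian elimination, so they can abort instead. We call a decoder *zero-error* if it always either returns the correct codeword or aborts.

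**Question 1.** Up to which inverse temperature can a zero-error decoder succeed with probability tending to one?

Classically, a binary symmetric channel permits no zero-error decoding, since every output is compatible with every input. In the quantum problem, the answer depends on the normalized partition function
$$L(y)=2^{-n}\sum_z\prod_a(1+\sigma y_az_a).$$
The PGM succeeds when $L(y)$ is close to one for *most* $y$. A zero-error decoder needs $L(y)\ge1-o(1)$ for *every* $y$, including right-hand sides chosen after inspecting $B$. An estimate of $\ln L(y)$ to within $o(m)$ cannot decide this.

One can also weaken the requirement on the decoder. Just above $\beta_c$, the Holevo information falls short of $\ln|C|$ by only a small multiple of $m$.

**Question 2.** Slightly above $\beta_c$, can a measurement still extract almost all of the codeword?

**Our results.** For sufficiently large degrees at a fixed ratio, the answer to Question 1 is exactly $\beta_c$. For all degrees, we prove an explicit lower bound on the zero-error threshold. The answer to Question 2 is no, for all degrees.

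**Limitations.** For small degrees we do not determine the zero-error threshold exactly. We treat binary instances and $\beta\ne\beta_c$.

**Related work.** Unambiguous discrimination of symmetric states is governed by the least eigenvalue of the Gram matrix [CB98, Eld03]. Symbolwise unambiguous discrimination followed by Gaussian elimination [CT24] requires $\sigma\le k/D$. Measurements on small blocks give further zero-error decoders [BC25, MSPJ26].

For dense random linear codes, bounds that hold on every coset go back to Cohen and Blinovsky [Coh83, Bli90], who remove exceptional cosets by adding random generators. Lemma 4.4 is a sparse version of their idea. Worst-case instances of DQI for MDS codes are studied in [SW26] through absolute Fourier bounds. Here the corresponding bound is $|L(y)-1|\le L(\mathbf 1)-1$, which is exponentially large once $1+\sigma>2^{k/D}$.

A large gap between Holevo and accessible information is the signature of locking [DHL+04]. An abrupt change from locking to decoding is known for generic unitary encodings [DFHL13].

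## 2 Overview of results

### 2.1 Main results

Logarithms are natural and $h$ is the binary entropy. Write $\operatorname{cap}(t)=\ln2-h(\frac{1-t}2)$, so that $t^2/2\le\operatorname{cap}(t)\le t^2\ln2$. Let $d(\sigma\|t)$ be the relative entropy between random signs with means $\sigma$ and $t$, and set
$$g_\sigma(Q)=\min_{0\le t\le\sigma}\big[2d(\sigma\|t)+\ln(1+t^2Q)\big].$$
Let $\beta_2$ be the supremum of the $\beta$ such that
$$\tfrac Dk\,g_\sigma(q^k)<\operatorname{cap}(q)\qquad\text{for all }q\in(0,1]\tag{1}$$
holds for every $\sigma\le\tanh(\beta/2)$. Taking $t=\sigma$ shows that (1) holds whenever $\sigma^2<k/(2D)$.

**Main Theorem 1.** *Let $3\le k<D$, and suppose that either*

(a) *$\beta<\beta_2$, or*

(b) *$\beta<\beta_c$ and $k\ge k_0$, where $k_0$ depends only on the ratio $k/D$.*

*There is $\tau>0$ such that, with probability $1-o(1)$ over $B$,*
$$L(y)\ge1-e^{-\tau n}\qquad\text{for every }y\in\{\pm1\}^m.$$
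*Consequently, some zero-error decoder succeeds with probability at least $1-e^{-\tau n}$ on every codeword.*

Since every decoder fails above $\beta_c$, part (b) is sharp.

**Main Theorem 2.** *Let $3\le k<D$. There is $\gamma_*=\gamma_*(k,D)>0$ such that, for every finite $\beta>\beta_c$, the following holds with probability $1-o(1)$ over $B$. For every measurement that outputs a list of at most $\sigma^{-\gamma_*n}$ codewords, the list contains $c$ with probability $e^{-\Omega(n)}$. Moreover, the outcome $O$ of every measurement satisfies*
$$H(c\mid O)\ge(1-o(1))\,\gamma_*n\ln(1/\sigma).$$

### 2.2 Outline of the proofs

An adversary can make $L(y)$ exponentially large by planting an assignment. We discard such contributions by keeping only assignments that are nearly orthogonal to a bounded number of vectors. This works unless there are many nearly orthogonal states of large weight, which we call an obstruction.

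Section 4 shows that, without obstructions, the remaining weight is $1\pm e^{-\tau n}$. We strengthen the clauses around a sparse set $U$ of variables, one set at a time. If these clauses had random signs, the change would be exponentially small. Summing over the variables in $U$ imitates random signs, with a failure probability small enough for a union bound over $y$.

Section 5 excludes obstructions. Below $\beta_2$, a two-replica inequality suffices. At large degrees, the same inequality leaves only nearly frozen states, and these have too little entropy below $\beta_c$. Section 6 proves Main Theorem 2.

## 3 Preliminaries

### 3.1 The decoding problem

Identify $c\in\{0,1\}^m$ with a set of clauses, and write $+$ for symmetric difference. Let $\partial c$ be the set of variables in an odd number of clauses of $c$, so that $C=\{c:\partial c=\emptyset\}$. For $J\in(-1,1)^m$ and a set $T$ of variables, put
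$$J^c=\prod_{a\in c}J_a,\qquad z_T=\prod_{i\in T}z_i,\qquad w_J(z)=2^{-n}\prod_a(1+J_az_a).$$
Then $L(y)=\sum_zw_{\sigma y}(z)=\sum_{c\in C}\sigma^{|c|}y^c$. These numbers are the eigenvalues of the Gram matrix $G_{cc'}=\sigma^{|c+c'|}$.

**Lemma 3.1** ([CB98, Eld03]). *The optimal zero-error success probability is $\min_yL(y)$, and it can be attained on every codeword.*

*Proof.* Success probabilities $(p_c)$ are attainable exactly when $G-\operatorname{diag}(p_c)$ is the Gram matrix of the aborting branches, that is, when it is positive semidefinite. Averaging over translations of $C$ replaces each $p_c$ by their mean. ∎

Let $Z$ be a uniformly random assignment, and let $Y_a$ be conditionally independent signs with means $\sigma Z_a$. We use three results from [ACF+26, Sections 7.2 and 7.3].

* **(A1)** If $\beta<\beta_c$, then $\operatorname{cap}(\sigma)\le(k/D)\ln2$.
* **(A2)** If $\beta<\beta_c$, then $\mathbb E_B\,I(Z;Y)=m\operatorname{cap}(\sigma)-o(m)$. Equivalently, the law of $Y$ has expected relative entropy $o(m)$ from uniform.
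* **(A3)** The optimal success probability is $P_{\rm PGM}=(|C|^{-1}\operatorname{tr}G^{1/2})^2$. With probability $1-o(1)$, it is $1-o(1)$ if $\beta<\beta_c$ and $e^{-\Omega(m)}$ if $\beta>\beta_c$.

### 3.2 Expansion

The configuration model has no multiple edges with probability bounded below, so we estimate failure probabilities without this conditioning. Two variables are adjacent if they share a clause. For each fixed radius, with probability $1-o(1)$, all but $o(n)$ balls are trees.

For a set $A$ of variables, let $\operatorname{exc}(A)=\sum_a(|a\cap A|-1)_+$. Put $\delta_*=(kD)^{-40}$ and $\gamma_*=\delta_*/k$.

**Lemma 3.2.** *With probability $1-o(1)$:*

(a) *$\operatorname{exc}(A)\le1.1|A|$ whenever $|A|\le\delta_*n$;*

(b) *if $k\ge10$, then for every $A$, at least $\min(|A|,n-|A|)/k$ clauses meet both $A$ and its complement.*

*Proof.* Let $|A|=u\le n/2$ and $x=u/n$.

For (a), expose the $Du$ half-edges of $A$ in turn. Each enters a clause already met with probability at most $2kx$. A union bound over $A$ gives $[(e/x)(2ekDx)^{1.1}]^u$, whose sum over $1\le u\le\delta_*n$ is $o(1)$.

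For (b), the half-edges of $A$ occupy a uniformly random set of $Du$ clause slots, and there are at least $e^{Dnh(x)}/(Dn+1)$ such sets. A set violating (b) is specified by its full clauses, its partly filled clauses, and their patterns. This leaves at most $e^{2mh(x)}2^u\le e^{(2m+n)h(x)}$ choices. Summing over $A$ gives at most $(Dn+1)e^{-Dnh(x)/2}\le(Dn+1)n^{-D/2}$ for each $u$. ∎

Call a set $U$ of variables *separated* if its elements are at pairwise distance at least five.

**Lemma 3.3.** *Assume Lemma 3.2(a), and let $|c|\le\gamma_*n$. Then $|c|\le2|\partial c|$. If $\partial c$ is contained in a separated set, then $c=\emptyset$.*

*Proof.* The set $A$ of variables of $c$ satisfies $2|A|\le k|c|+|\partial c|$ and $(k-1)|c|\le\operatorname{exc}(A)\le1.1|A|$. Hence $|c|\le\frac{11}7|\partial c|$.

Suppose that $\partial c$ is separated. Each of its elements lies in a clause of $c$, and another variable of that clause lies in a second clause of $c$. These pairs of clauses are disjoint, so $|c|\ge2|\partial c|$, which forces $c=\emptyset$. ∎

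### 3.3 An entropy bound for all measures

For a law $\nu$ on $\Sigma^I$, with $\Sigma$ finite, let $\operatorname{dec}(\nu)$ be the average over $i,j\in I$ of $\|\nu_{ij}-\nu_i\otimes\nu_j\|_{\rm TV}$. The pinning lemma [Mon08, RT12] states the following. For every $\eta>0$ and large $|I|$, conditioning on a suitable set of $O_{\Sigma,\eta}(1)$ coordinates makes the expected value of $\operatorname{dec}$ at most $\eta$.

We let the number of pinned coordinates grow slowly with $n$. With probability $1-o(1)$, the conditional law $\nu'$ then satisfies $\operatorname{dec}(\nu')=o(1)$ and $\nu'\le K_n\nu$, where $K_n\to\infty$ as slowly as we wish. We call this *pinning slowly*.

The next lemma applies the first-moment count of [Bow10, BS18] to many replicas.

**Lemma 3.4.** *For every $\Sigma$ and $\epsilon>0$ there is $\eta>0$ such that, with probability $1-o(1)$, every law $\nu$ on $\Sigma^n$ with $\operatorname{dec}(\nu)\le\eta$ satisfies*
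$$H(\nu)\le\sum_aH(\nu_a)-(D-1)\sum_iH(\nu_i)+\epsilon n.$$
*Here $\nu_a$ is the joint marginal of the variables in $a$. The same holds for labels on clauses, with variables and clauses exchanged and $k$ in place of $D$.*

*Proof.* Fix an integer $R$. For $\xi\in(\Sigma^R)^n$, let $H_v$ and $H_c$ be the entropies of the empirical laws of labels on variables and of ordered label tuples on clauses.

For fixed $\xi$, the clause slots receive one of at least $e^{DnH_v}/\operatorname{poly}(n)$ equally likely arrangements. At most $e^{mH_c}$ arrangements have a given clause type, and at most $e^{nH_v}$ labelings have a given variable type. Therefore
$$\mathbb E_B\sum_\xi e^{(D-1)nH_v-mH_c}\le\operatorname{poly}(n),$$
and the sum is at most $e^n$ with probability $1-o(1)$. On this event, Gibbs' inequality for $R$ independent samples from $\nu$ gives
$$RH(\nu)\le m\,\mathbb EH_c-(D-1)n\,\mathbb EH_v+n.$$

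By concavity, $\mathbb EH_c$ is at most the entropy of the $R$ samples at a uniformly random clause. These samples carry information about the clause only through their counts. Thus $m\,\mathbb EH_c\le R\sum_aH(\nu_a)+m|\Sigma|^k\ln(R+1)$.

Each empirical frequency on variables has variance at most $R\eta$. Continuity and concavity give $n\,\mathbb EH_v\ge R\sum_iH(\nu_i)-n$ for small $\eta$. Divide by $R$ and take $R$ large. ∎

A diagonal argument gives events of probability $1-o(1)$ on which Lemmas 3.2 and 3.4 and the tree property hold for every fixed choice of parameters once $n$ is large. We work on these events.

## 4 Zero-error decoding in the absence of obstructions

Write $\langle u,v\rangle=\frac1n\sum_iu_iv_i$, with norm $\|\cdot\|$, and write $\mathfrak m=\mathbb E_\nu z$ for the mean of a law on assignments. We say that $\nu$ is *$\Delta$-dominated* by a weight $w$ if $\nu\le e^{\Delta n}w$. This implies $H(\nu)+\mathbb E_\nu\ln w\ge-\Delta n$. Put $c_0=\delta_*/(100D^2)$.

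An *obstruction of order $R$* for $w$ is a sequence of $R$ laws with two properties:

* each is $(1/R)$-dominated by $w$, with $\operatorname{dec}\le1/R$ and $\|\mathfrak m\|^2>c_0$;
* their means have pairwise inner products at most $1/R$ in absolute value.

Many orthogonal replicas are used in a similar way for spherical spin glasses in [Sub24, HS23].

**Proposition 4.1.** *Fix $\sigma\in(0,1)$. Suppose that for some $R$, with probability $1-o(1)$, no weight $w_{\sigma'y}$ with $0\le\sigma'\le\sigma$ and $y\in\{\pm1\}^m$ has an obstruction of order $R$. Then there is $\tau>0$ such that $\min_yL(y)\ge1-e^{-\tau n}$ with probability $1-o(1)$.*

### 4.1 Upper bounds on restricted partition functions

Let $\sigma_+=(1+\sigma)/2$. For a separated set $U$, possibly empty, and $J\in[-\sigma_+,\sigma_+]^m$, define the *reduced weight*
$$w_J^U(z)=2^{-n}\prod_a(1+J_az_{a\setminus U}).$$

**Lemma 4.2.** *If $\operatorname{dec}(\nu)=o(1)$ and $\|\mathfrak m\|^2\le c_0$, then, uniformly over reduced weights,*
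$$H(\nu)+\mathbb E_\nu\ln w_J^U\le-n\|\mathfrak m\|^2/20+o(n).$$

*Proof.* Write $a'=a\setminus U$. Let $P_a$ be the law on $\{\pm1\}^a$ with density $1+J_az_{a'}$, and put $\Gamma_a=\sum_{i\in a}\operatorname{cap}(\mathfrak m_i)-\mathrm{KL}(\nu_a\|P_a)$. By Lemma 3.4, the left side is at most $\sum_a\Gamma_a-\sum_i\operatorname{cap}(\mathfrak m_i)+o(n)$. We have
$$\Gamma_a\le\min_{i\in a'}\operatorname{cap}(\mathfrak m_i),\qquad\Gamma_a\le\prod_{i\in a'}|\mathfrak m_i|.$$
The first bound holds because $P_a$ becomes uniform when a coordinate in $a'$ is dropped. The second follows from
$$\mathrm{KL}(\nu\|P)\ge\mathbb E_\nu\ln f-\ln\mathbb E_Pf\tag{2}$$
with $f=\prod_{i\in a}(1+\mathfrak m_iz_i)$.

Let $A_*=\{i:|\mathfrak m_i|>1/(10D)\}$, so that $|A_*|\le\delta_*n$. By the second bound, the clauses with $|a'|\ge3$ and $a'\not\subseteq A_*$ contribute at most $0.1\sum_i\operatorname{cap}(\mathfrak m_i)$.

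For the other clauses, use the first bound and integrate over the level sets $A=\{i:\operatorname{cap}(\mathfrak m_i)>\lambda\}$. Put $A'=A\cap A_*$. Let $N_3$ count the sets $a'\subseteq A'$ of size at least three. Let $N_2$ and $N_2'$ count the sets $a'$ of size two inside $A$ and $A'$, respectively.

Lemma 3.2(a) gives $2N_3+N_2'\le1.1|A'|$. After $o(n)$ clauses on short cycles are discarded, the sets of size two are disjoint, so $N_2-N_2'/2\le\frac14|A'|+\frac34|A\setminus A'|$. Thus $N_3+N_2\le0.8|A|$. Altogether, $\sum_a\Gamma_a\le0.9\sum_i\operatorname{cap}(\mathfrak m_i)+o(n)$. ∎

Fix $R$ as in Proposition 4.1. Let $\mathcal O$ be the family of sets
$$\Omega=\{z:|\langle z,v\rangle|\le1/(2R)\text{ for all }v\in V\},$$
where $V$ consists of fewer than $R$ vectors in $[-1,1]^n$ whose entries are multiples of $1/(4R)$. Note that $|\mathcal O|\le e^{O(n)}$.

Call $\Omega\in\mathcal O$ *safe* for $w$ if it supports no law that is $1/(2R)$-dominated by $w$ and has $\operatorname{dec}\le1/R$ and $\|\mathfrak m\|^2>c_0$.

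**Lemma 4.3.** *If $\Omega$ is safe for a reduced weight $w$, then $w(\Omega)\le e^{o(n)}$. Moreover, $w(\Omega\setminus\Omega')\le2Re^{-n/(100R^2)}$ for every $\Omega'\in\mathcal O$ and large $n$.*

*Proof.* Let $E\subseteq\Omega$ have $w(E)\ge e^{-n/(4R)}$. Normalize $w$ on $E$ and pin slowly. The resulting law is at most $e^{o(n)}w/w(E)$, so safety gives $\|\mathfrak m\|^2\le c_0$. By Lemma 4.2,
$$\ln w(E)\le-n\|\mathfrak m\|^2/20+o(n).$$
Take $E=\Omega$ for the first claim. For the second, take $E=\{z\in\Omega:\pm\langle z,v\rangle>1/(2R)\}$, on which every law has $\|\mathfrak m\|\ge1/(2R)$. ∎

### 4.2 Summing over variables imitates random signs

**Lemma 4.4.** *Match the $D|U|$ half-edges of a set $U$ uniformly to $D|U|$ slots. For $u\in\{\pm1\}^U$, let $s(u)$ assign to each slot the value of its variable. Fix $b>0$ and a set $\mathcal B\subseteq\{\pm1\}^{D|U|}$ of density at most $e^{-2bn}$. Except with probability $e^{-\omega(n)}$, uniformly in $U$ and $\mathcal B$, the fraction of $u$ with $s(u)\in\mathcal B$ is at most $e^{-bn/D}$.*

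*Proof.* Fix an integer $t$. For $\mathbf u=(u^1,\dots,u^t)$, let $\kappa(\mathbf u)$ be the relative entropy from uniform of its empirical law on $\{\pm1\}^t$. The slots receive a uniformly random arrangement of this type. Hence all $s(u^j)$ lie in $\mathcal B$ with probability at most $\operatorname{poly}(n)e^{D|U|\kappa-2btn}$. For uniform $\mathbf u$, the quantity
$$W=\mathbb E_{\mathbf u}\big[e^{-D|U|\kappa(\mathbf u)}\,\mathbf 1\{\text{all }s(u^j)\in\mathcal B\}\big]$$
therefore has mean at most $\operatorname{poly}(n)e^{-2btn}$ over the matching.

If the conclusion fails, the indicator equals one on a fraction at least $e^{-btn/D}$ of the tuples. The tuples with $D|U|\kappa>(bt+1)n$ form a fraction at most $\operatorname{poly}(n)e^{-(bt+1)n/D}$. Hence $W\ge\frac12e^{-btn/D-(bt+1)n}$. By Markov's inequality, this has probability at most $\operatorname{poly}(n)e^{n-btn(1-1/D)}$. Since $t$ is arbitrary, the lemma follows. ∎

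### 4.3 Proof of Proposition 4.1

We track all correlations of small linear order. Put
$$X_J(T)=\sum_{z\in\Omega}z_Tw_J(z),\qquad X_J^{\rm loc}(T)=\sum_{\partial c=T,\ |c|\le\gamma_*n}J^c.$$

*The path.* Choose a large integer $M$ and a small $\epsilon\le1/(4R)$. By greedy coloring, partition the variables into a bounded number of separated sets of size at most $\epsilon n$. Start with strength zero on every clause. In round $j=0,\dots,M-1$, take these sets $U$ in turn, and raise to $(j+1)\sigma/M$ the strength of the set $S$ of clauses meeting $U$. This gives a bounded number of strength profiles, ending with $\sigma$ on every clause.

We prove by induction that for each profile there is $\tau>0$ such that
$$|X_J(T)-X_J^{\rm loc}(T)|\le e^{-\tau n}\qquad\text{for }|T|\le\tau n,\tag{3}$$
whenever $(|J_a|)_a$ is that profile and $\Omega$ is safe for $w_J$. By Lemma 4.3, it suffices to prove (3) for one safe set, at the cost of decreasing $\tau$. For $J=0$, it follows from Hoeffding's inequality. For the last profile, Lemma 3.3 gives $X_J^{\rm loc}(\emptyset)=1$, so $L(y)\ge X_{\sigma y}(\emptyset)\ge1-e^{-\tau n}$.

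*A common safe set.* Consider the step for $U$ in round $j$. Let $J$ have the new profile and signs $y$. For $w_{(j\sigma/M)y}$, take a maximal sequence of laws with the two properties of an obstruction. It has fewer than $R$ members. Round their means to multiples of $1/(4R)$ and set the entries in $U$ to zero.

These vectors define a set $\Omega\in\mathcal O$ that does not depend on $z_U$. Every $z\in\Omega$ has inner product at most $1/R$ in absolute value with each original mean.

Suppose that $J'$ agrees with $J$ outside $S$ and that $|J'_a|\le\sigma_+$ on $S$. For suitable $M$ and $\epsilon$, both $w_{J'}$ and $w_{J'}^U$ are at most $e^{n/(2R)}w_{(j\sigma/M)y}$. By maximality, $\Omega$ is safe for all these weights.

Let $J^0$ equal $J$ outside $S$ and zero on $S$. Both $X_J$ and $X_J^{\rm loc}$ are multilinear in $J$. Averaging the induction hypothesis over the signs on $S$ therefore gives (3) for $J^0$ and $\Omega$, with some $\tau\le\gamma_*/8$.

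Choose $0<\gamma\le\tau/(2k)$ so that at most $e^{\tau n/2}$ clause sets have size at most $\gamma n$. Call such sets *light*. Fix $T$ with $|T|\le\gamma n/2$, and expand
$$X_J(T)=\sum_{c\subseteq S}J^cX_{J^0}(T+\partial c).\tag{4}$$

*Light sets.* For light $c$ we have $|T+\partial c|\le\tau n$. By (3), the light terms sum to $\sum_{c\text{ light}}J^cX_{J^0}^{\rm loc}(T+\partial c)$, up to $e^{-\tau n/2}$.

This sum equals $X_J^{\rm loc}(T)$. Indeed, by Lemma 3.3, each nonzero term comes from a set $c'$ disjoint from $S$ with $|c'|\le2\tau n$. Then $c\cup c'$ has boundary $T$ and size at most $\gamma_*n$. Conversely, a set counted by $X_J^{\rm loc}(T)$ has size at most $2|T|\le\gamma n$, so its intersection with $S$ is light.

*The remaining sets.* Define
$$F(J')=\sum_{c\subseteq S}J'^{\,c}X_{J^0}\big((T+\partial c)\setminus U\big)=\sum_{z\in\Omega}z_{T\setminus U}\,w^U_{J'}(z).$$
Lemma 4.3 gives $|F(J')|\le e^{o(n)}$ for every $J'$ as above. For $s\in\{\pm1\}^S$, let $f(s)$ be the sum of the terms with $|c|>\gamma n$ when $J'_a=J_as_a$ on $S$.

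Each clause of $S$ has exactly one slot in $U$, and $X_{J^0}$ vanishes on sets that meet $U$. The remaining terms of (4) therefore sum to
$$\mathbb E_u\big[u_{T\cap U}f(s(u))\big],\qquad u\text{ uniform on }\{\pm1\}^U.\tag{5}$$

We bound $f$ in two ways. First, Parseval's identity at $J'_a=\sigma_+s_a$ gives
$$\mathbb E_sf(s)^2\le(\sigma/\sigma_+)^{2\gamma n}e^{o(n)}\le e^{-4bn},\qquad b=\tfrac\gamma4\ln(\sigma_+/\sigma).$$
Thus $\mathcal B=\{s:|f(s)|>e^{-bn}\}$ has density at most $e^{-2bn}$. This use of a stronger coupling to damp high weights follows the smoothing lemma of [ACF+26].

Second, the light terms of $F$ have total absolute value at most $1+e^{-\tau n/2}$. To see this, apply (3). A nonzero local term comes from a set $c\cup c'$ of size at most $(\gamma+2\tau)n$ whose boundary agrees with $T$ outside $U$. By the second part of Lemma 3.3, there is at most one such set. Hence $\max_s|f(s)|\le e^{o(n)}$.

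Given $(U,J,\Omega,T)$, the set $\mathcal B$ does not depend on how the half-edges of $U$ are matched to their slots. There are $e^{O(n)}$ choices of $(U,J,\Omega,T)$, since strengths take finitely many values. Lemma 4.4, applied conditionally on the rest of the graph, therefore holds for all choices simultaneously with probability $1-o(1)$.

It bounds (5) in absolute value by $e^{-bn}+e^{o(n)-bn/D}$. This proves (3) for the new profile with a smaller $\tau$, which depends on neither $n$ nor $B$. ∎

## 5 Excluding obstructions

**Proposition 5.1.** *Under either hypothesis of Main Theorem 1, the assumption of Proposition 4.1 holds.*

Together with Proposition 4.1 and Lemma 3.1, this proves Main Theorem 1. The case $\beta=0$ is trivial.

Suppose that Proposition 5.1 fails. Along a subsequence, there are then graphs in the events of Section 3, right-hand sides $y$, and obstructions $\nu^1,\dots,\nu^R$ with $R\to\infty$. We may assume that their strengths converge. In this section, $\sigma\le\tanh(\beta/2)$ denotes the limit, and every $\nu^j$ is $o(1)$-dominated by $w=w_{\sigma y}$.

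Call a law *diffuse* if two independent samples satisfy $\mathbb E\langle z,z'\rangle^2=o(1)$. The mixture $\bar\nu=\frac1R\sum_j\nu^j$ is diffuse and $o(1)$-dominated. Both properties survive pinning slowly, and they survive discarding half of the members.

### 5.1 The local law

Let $B_\ell(i)$ be the ball of radius $\ell$ around a variable, and put $B_\ell(a)=\bigcup_{i\in a}B_\ell(i)$. If $A$ spans a tree, let $P_A(z)=2^{-|A|}\prod_{a\subseteq A}(1+\sigma y_az_a)$. Under this law, the clauses are violated independently with probability $(1-\sigma)/2$. Sums below omit the $o(n)$ nodes near short cycles.

**Lemma 5.2.** *If $\nu$ is diffuse and $o(1)$-dominated by $w$, then $\sum_i\mathrm{KL}(\nu_{B_\ell(i)}\|P_{B_\ell(i)})=o(n)$ for every fixed $\ell$.*

*Proof.* Label each variable by the assignment on a ball of large fixed radius around it, and pin these labels slowly. By convexity, it suffices to treat the conditional law.

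Write $\mathcal K(A)=\mathrm{KL}(\nu_A\|P_A)$. Apply Lemma 3.4 to the assignments on $B_\ell(i)$ as labels of variables, and to those on $B_\ell(a)$ as labels of clauses. Both labelings have $\operatorname{dec}=o(1)$. Adding $\mathbb E_\nu\ln w$ and using domination gives
$$\sum_a\mathcal K(B_\ell(a))\le(D-1)\sum_i\mathcal K(B_\ell(i))+o(n),$$
$$\sum_i\mathcal K(B_{\ell+1}(i))\le(k-1)\sum_a\mathcal K(B_\ell(a))+o(n).$$
In each signed sum, every factor of $w$ is counted once in total. This is because, in a tree, a connected set of $N$ variables meets $(D-1)N+1$ clauses, and a connected set of $N$ clauses contains $(k-1)N+1$ variables.

Diffuseness gives $\sum_i\mathcal K(B_0(i))=\sum_i\operatorname{cap}(\mathfrak m_i)=o(n)$. Induction on $\ell$ finishes the proof. ∎

We call a law with this property *locally typical*.

### 5.2 Two replicas

Pin the law $\Pi=\frac1R\sum_j\nu^j\otimes\nu^j$ slowly. Since $\mathbb E_\Pi\langle z,z'\rangle>c_0$, we can choose a conditional law $\Pi'\le K_n\Pi$ with $\operatorname{dec}(\Pi')=o(1)$ whose overlaps $q_i=\mathbb E_{\Pi'}z_iz_i'$ satisfy
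$$\textstyle\frac1n\sum_iq_i\ge c_0/2.\tag{6}$$
It is $o(1)$-dominated by $w\otimes w$, and both marginals are locally typical. Lemma 3.4 gives
$$\sum_a\mathrm{KL}(\Pi'_a\|P_a\otimes P_a)\le(D-1)\sum_i\operatorname{cap}(q_i)+o(n).$$

Write $x=y_az_a$ and $x'=y_az'_a$. For $0\le t\le\sigma$, apply (2) with
$$f=\frac{(1+tx)(1+tx')}{(1+\sigma x)(1+\sigma x')}\prod_{i\in a}(1+q_iz_iz_i').$$
Its mean under $P_a\otimes P_a$ is $1+t^2\prod_{i\in a}q_i$. By local typicality, $\mathbb E_{\Pi'}\ln f=\sum_{i\in a}\operatorname{cap}(q_i)-2d(\sigma\|t)$, with errors that sum to $o(n)$. Optimizing $t$ at each clause yields
$$\sum_ae_a\le o(n),\qquad e_a=\frac1D\sum_{i\in a}\operatorname{cap}(q_i)-g_\sigma(Q_a),\qquad Q_a=\prod_{i\in a}|q_i|.\tag{7}$$

*Proof of Proposition 5.1 when (1) holds at $\sigma$.* The function $s\mapsto\operatorname{cap}(e^s)$ is convex, because $\operatorname{cap}$ has nonnegative Taylor coefficients. Hence $e_a\ge\frac kD\operatorname{cap}(Q_a^{1/k})-g_\sigma(Q_a)$. By (1), this is positive if $Q_a>0$. If $Q_a=0$, then $e_a=\frac1D\sum_{i\in a}\operatorname{cap}(q_i)$.

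Thus $e_a$ is a continuous nonnegative function of $(q_i)_{i\in a}$ that vanishes only at zero. By compactness, (7) contradicts (6). This proves case (a). ∎

### 5.3 Large degrees

Fix $r=k/D$, let $k$ be large, and let $\beta<\beta_c$. By Section 5.2, we may assume $\sigma^2\ge r/2$. We compare the entropy of a state with that of the planted model, a strategy used to locate condensation in [BCR16]. Put $\theta=k^{-90}$, so that $6\theta\le\delta_*$.

**Step 1: the states are nearly frozen.** In the definition of $g_\sigma$, take $t=\sigma$ and $t=\tanh(\frac12\operatorname{atanh}\sigma)$. For the second choice,
$$2d(\sigma\|t)+\ln(1+t^2)=\operatorname{cap}(\sigma),\qquad\frac{t^2}{1+t^2}=\frac{1-\sqrt{1-\sigma^2}}2\ge\frac r8.$$
Concavity of the logarithm and (A1) give
$$g_\sigma(Q)\le\min\{Q,\ r\ln2-\tfrac r8(1-Q)\}.$$
Put $t_i=(1-|q_i|)/2$ and $t_a=\sum_{i\in a}t_i$. Then $Q_a\le e^{-2t_a}$ and
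$$e_a/r\ge\tfrac18(1-e^{-2t_a})-h(t_a/k).$$
There are three ranges.

* If $t_a\le1$, then $e_a/r\ge t_a/10-h(t_a/k)\ge t_a/20-e^{-k/20}$, using $h(x)\le x\ln(e/x)$.
* If $1\le t_a\le\sqrt k$, then $e_a/r\ge1/20$.
* If $t_a>\sqrt k$, then $Q_a\le e^{2-2\sqrt k}\sum_{i\in a}q_i^2$, so $e_a\ge\frac1{4D}\sum_{i\in a}q_i^2$.

Let $A=\{i:t_i\le\theta\}$. A clause not contained in $A$ has $e_a\ge k^{-93}\sum_{i\in a}q_i^2$. The clauses inside $A$ contribute at least $-|A|e^{-k/20}$ in total. By Lemma 3.2(b),
$$\sum_ae_a\ge k^{-93}\Big(\sum_{i\notin A}q_i^2+\frac{\min(|A|,n-|A|)}{2k}\Big)-|A|e^{-k/20}.$$
If $n-|A|\ge\theta n$, this is at least a positive constant times $\sum_iq_i^2$, contradicting (6) and (7). Hence $\frac1n\sum_i|q_i|\ge1-3\theta$.

Suppose that at least half of the members have $\|\mathfrak m\|^2<1-4\theta$, and run the argument on that half. For fixed signs $s_i$, the quantity $\frac1n\sum_is_iz_iz_i'$ has mean at most $1-4\theta$ and variance $o(1)$ under each $\nu^j\otimes\nu^j$. Since $K_n$ grows slowly, its mean under $\Pi'$ is at most $1-4\theta+o(1)$. The choice $s_i=\operatorname{sign}q_i$ gives a contradiction.

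We may therefore keep only members with $\|\mathfrak m\|^2\ge1-4\theta$. A sample from such a member lies within Hamming distance $2.5\theta n$ of $\operatorname{sign}\mathfrak m$ with probability $1-o(1)$.

**Step 2: disagreements form small components.**

**Lemma 5.3.** *Let $u,u'$ be coupled random assignments with locally typical laws. Suppose that they differ in at most $\delta_*n$ variables with probability $1-o(1)$. For fixed $\ell\ge1$, the expected number of variables in components of $\{i:u_i\ne u_i'\}$ of size at least $\ell$ is at most $e^{-k\ell/40}n+o(n)$.*

*Proof.* Let $A$ be the union of these components. By Lemma 3.2(a), at least $(D-2.2)|A|$ clauses meet $A$ exactly once. Such a clause contains no other disagreement, so one of $u,u'$ violates it.

Using spanning trees, cut $A$ into connected pieces with sizes in $[\ell,kD\ell]$. Call a connected set of size $s$ in this range *rich* for $u$ if at least $(\frac12-\frac\sigma4)Ds$ of its half-edges enter clauses violated by $u$.

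A piece that is rich for neither assignment accounts for at most $(1-\frac\sigma2)Ds$ of the violations above, and any piece accounts for at most $2Ds$. Hence pieces that are rich for $u$ or $u'$ contain at least $\sigma|A|/5$ variables.

In a tree, a rich set meets at most $Ds$ clauses, of which at least $(\frac12-\frac\sigma4)Ds-s$ are violated. By Hoeffding's inequality, this has probability at most $e^{-D\sigma^2s/10}\le e^{-ks/20}$ under the tree law. At most $(ekD)^s$ connected sets of size $s$ contain a given variable. Local typicality now gives
$$\mathbb E|A|\le\frac{10n}\sigma\sum_{s\ge\ell}\big(ekD\,e^{-k/20}\big)^s+o(n),$$
which implies the claim for large $k$. ∎

**Step 3: the entropy of a state has a local upper bound.** Let $\Lambda$ contain each variable independently with probability $p$. Differentiating $\mathbb E_\Lambda H(z_\Lambda)$ in $p$ gives the identity behind percolative entropy [AP18]:
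$$H(z)=\int_0^1\sum_i\mathbb E_\Lambda H(z_i\mid z_{\Lambda\setminus i})\,dp.\tag{8}$$
Let $E_n(p)$ be the integrand divided by $n$, averaged over the members $\nu^j$. Domination gives $H(\nu^j)\ge-\mathbb E_{\nu^j}\ln w-o(n)$. Since $\bar\nu$ is locally typical,
$$\int_0^1E_n(p)\,dp\ge\ln2-\operatorname{cap}(\sigma)/r-o(1).\tag{9}$$
Step 1 also gives $E_n(p)\le h(2\theta)$ for every $p$.

For $i\notin\Lambda$, let $\varphi_i(z)$ be the mean of the center under $P_{B_\ell(i)}$, given the values of $z$ on $\Lambda\cap B_\ell(i)$ and on the sphere of radius $\ell$. Let $h_\ell(p)$ be the corresponding conditional entropy under the tree law. It does not depend on $y$. We claim that, for fixed $p<1$,
$$\limsup_nE_n(p)\le h_\ell(p)+\epsilon_\ell,\qquad\text{where }\epsilon_\ell\to0\text{ as }\ell\to\infty.\tag{10}$$

Draw $j$ uniformly and $z\sim\nu^j$. Let $z'$ be a conditionally independent copy of $z$ given $(j,\Lambda,z_\Lambda)$. Entropy is at most cross-entropy, so
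$$(1-p)E_n(p)\le\frac1n\,\mathbb E\sum_{i\notin\Lambda}-\ln\frac{1+z_i\varphi_i(z')}2+o(1).$$
With $\varphi_i(z)$ in place of $\varphi_i(z')$, the right side tends to $(1-p)h_\ell(p)$ by local typicality. Also, $|\varphi_i|\le\tanh(D\operatorname{atanh}\sigma)<1$. It therefore suffices to bound $\mathbb E\sum_{i\notin\Lambda}|\varphi_i(z)-\varphi_i(z')|$.

We use disagreement percolation [vdB93]. Partition the centers of tree balls into at most $3(kD)^{2\ell}/\theta$ classes, each with disjoint balls of total size at most $\theta n$. Fix a class. In each of its balls, resample the interior variables of $z$ outside $\Lambda$ from the conditional tree law, and call the result $u$. Obtain $u'$ independently from $z'$ in the same way.

Resampling preserves the tree law, so $u$ and $u'$ are locally typical. They differ in at most $6\theta n$ variables with probability $1-o(1)$.

Given $(\Lambda,z,z')$, the values $u_i,u_i'$ at a center have means $\varphi_i(z),\varphi_i(z')$. When the disagreement component of $i$ avoids the sphere, exchanging $u$ and $u'$ on it is a probability-preserving involution that reverses $u_i-u_i'$. Thus $|\varphi_i(z)-\varphi_i(z')|$ is at most twice the conditional probability that this component reaches the sphere. Lemma 5.3 gives
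$$\mathbb E\sum_{i\notin\Lambda}|\varphi_i(z)-\varphi_i(z')|\le\frac6\theta(kD)^{2\ell}e^{-k\ell/40}n+o(n).$$
For large $k$, the coefficient of $n$ tends to zero as $\ell\to\infty$. This proves (10).

**Step 4: the planted model has more entropy.** Let $E_n^*(p)$ be the normalized integrand in (8) for $Z$ given $Y$, averaged over a fresh random $B$. By (A2),
$$\int_0^1E_n^*(p)\,dp=\ln2-\operatorname{cap}(\sigma)/r+o(1).\tag{11}$$
Conditioning also on all variables at distance at least $\ell$ shows that $E_n^*(p)\ge h_\ell(p)-o(1)$. With (10), this gives
$$\limsup_n\big(E_n(p)-E_n^*(p)\big)\le0\qquad\text{for every }p<1.\tag{12}$$

We show that the inequality is strict for small $p$. Let $Y'$ be a second observation of the clause values, independent given $Z$, with small bias $s$. For small $s$, the pair $(Y_a,Y_a')$ is a symmetric degradation of one observation at an inverse temperature below $\beta_c$. By (A2) and data processing, the law of $(Y,Y')$ has relative entropy $o(m)$ from its law under independent uniform clause values. Hence, on average over $B$,
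$$I(Z;Y'\mid Y)\ge m\big[\operatorname{cap}(s)-\operatorname{cap}(\sigma s)\big]-o(m).$$
On the other hand, with $v_a=\mathbb E[Z_a\mid Y,\Lambda,Z_\Lambda]$,
$$I(Z;Y'\mid Y)\le pn\ln2+\sum_a\mathbb E\big[\operatorname{cap}(s)-\operatorname{cap}(sv_a)\big].$$

Use $\operatorname{cap}(t)=t^2/2+O(t^4)$, and choose first $s$ and then $p_0>0$ small. For $p\le p_0$ and large $n$, the average of $\mathbb E(1-v_a^2)$ is then at least $(1-\sigma^2)/2$.

Let $v_i$ be the corresponding posterior mean of $Z_i$. A union bound gives $1-v_a^2\le2\sum_{i\in a}(1-v_i^2)$, and the posterior entropy of $Z_i$ is at least $(1-v_i^2)\ln2$. Therefore
$$E_n^*(p)\ge\frac{(1-\sigma^2)\ln2}{4k}\ge2h(2\theta)\qquad\text{for }p\le p_0.$$
The last inequality holds for large $k$, because (A1) bounds $\sigma$ away from one in terms of $r$.

Thus $E_n-E_n^*\le-h(2\theta)$ on $[0,p_0]$. By (12) and Fatou's lemma, $\limsup_n\int_0^1(E_n-E_n^*)\,dp<0$. This contradicts (9) and (11), and proves case (b) of Proposition 5.1. ∎

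## 6 Locking above the condensation threshold

Main Theorem 2 follows from an inequality that holds for every code. As in [DGL26], the relevant property of a list is that its Gram matrix is diagonally dominant.

**Lemma 6.1.** *Let $C$ be a binary linear code of minimum distance $d_C$. If a measurement outputs a list of at most $\sigma^{-d_C}$ codewords that contains $c$ with probability $P$, then $P^2\le2P_{\rm PGM}$.*

*Proof.* Refine the measurement into rank-one effects $|v\rangle\langle v|$, and put $f_v(c)=\langle\psi_c|v\rangle$. Then $\sum_vf_vf_v^*=G$. Let $\tilde f_v$ be the restriction of $f_v$ to the list for outcome $v$, so that
$$P|C|=\sum_v\tilde f_v^*\tilde f_v=\sum_v\tilde f_v^*f_v.$$
The submatrix of $G$ on a list has row sums at most two. Hence $\tilde f_v^*G\tilde f_v\le2\tilde f_v^*\tilde f_v$, and Jensen's inequality gives $\tilde f_v^*G^{1/2}\tilde f_v\le\sqrt2\,\tilde f_v^*\tilde f_v$. By Cauchy–Schwarz,
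$$(P|C|)^2\le\Big(\sum_v\tilde f_v^*G^{1/2}\tilde f_v\Big)\Big(\sum_vf_v^*G^{-1/2}f_v\Big)\le\sqrt2\,P|C|\operatorname{tr}G^{1/2}.$$
The formula for $P_{\rm PGM}$ in (A3) finishes the proof. ∎

*Proof of Main Theorem 2.* Lemma 3.3 gives $d_C>\gamma_*n$, so the first claim follows from Lemma 6.1 and (A3).

For the second, let $N=\lfloor\sigma^{-\gamma_*n}\rfloor$, and list the $N$ most likely codewords given $O$. Every other codeword has posterior probability at most $1/N$. The true codeword is outside the list with probability $1-o(1)$, so $H(c\mid O)\ge(1-o(1))\ln N$. ∎

Below $\beta_c$, (A3) and Fano's inequality give $H(c\mid O)=o(n)$ for the PGM. The accessible information per variable therefore drops at $\beta_c$ by at least $\gamma_*\ln(1/\sigma_c)$, where $\sigma_c=\tanh(\beta_c/2)$.

The Holevo information $\chi$ has no such jump. The average state has eigenvalues $L(y)/|C|$, so $\ln|C|-\chi=m\ln2-H(Y)$. Changing $\sigma$ to $\sigma'$ changes $H(Y)$ by at most $m\,h(|\sigma-\sigma'|/2)$. For $\sigma>\sigma_c$, (A2) then gives
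$$\mathbb E_B(\ln|C|-\chi)\le m\,h\big((\sigma-\sigma_c)/2\big)+o(m).$$

## 7 Discussion

At large degrees with a fixed ratio, three notions of success share the threshold $\beta_c$: zero-error decoding, decoding with vanishing error, and list decoding with a sufficiently small exponential list.

Main Theorem 1 also has a classical reading. The planted right-hand side has density $L(y)$ with respect to the uniform law. If we accept it with probability $\min_{y'}L(y')/L(y)$, the accepted instance is exactly uniform. Under the hypotheses of the theorem, rejection has exponentially small probability.

### 7.1 Open problems

1. *Small degrees.* Is the zero-error threshold equal to $\beta_c$ for all $3\le k<D$? By Proposition 4.1, it suffices to exclude obstructions.
2. *Efficient decoders.* Is there an efficient zero-error decoder at every inverse temperature below the reconstruction threshold?
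3. *The size of the jump.* As the degrees grow, does the accessible information per symbol just above $\beta_c$ approach the value obtained by measuring each qubit separately?

## 8 AI methodology statement

This paper was written by an AI system. The proofs use no numerical computation and have not been independently refereed.
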